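\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,natbib}
\newcommand{\p}{\mathbb P}
\newcommand{\q}{\mathbb Q}
\newcommand{\uu}{\mathbb U}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\bP}{\mathbf P}
\newcommand{\id}{\mathbf 1}
\newcommand{\ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}
\renewcommand{\d}{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Online LLM watermark detection beyond martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su, Wang and Zhao (2026) showed that the admissible and unbiased e-processes built from the pivotal statistics of a language model watermark are products of one-step e-values. We show that such products are no longer enough when the detector also reads the tokens, and the null hypothesis is that the text is independent of an iid key sequence. Later tokens can then be used to rescore earlier evidence. We construct two-token sources with hidden states on which, for every unbiased token-by-token watermark, a rescoring e-process has power one, while the power of any test supermartingale exceeds its level by at most an arbitrarily small amount. For an unknown Markov model with $d$ parameters and positive transition probabilities, we find the optimal regret in expected log-evidence after $t$ tokens, with sharp leading constants. From tokens and Gumbel-max pivots, it is $(d/4)\log t$ for test supermartingales and $(1/2)\log\log t$ for e-processes. From tokens and complete keys, it is $d\log t$ and $(d/2)\log t$; these two lower bounds cover every such watermark, and Gumbel-max attains them. The upper bounds hold at every model, and the lower bounds at almost every model for infinitely many $t$.
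\end{abstract}

\section{Introduction}

A watermarked large language model (LLM) chooses its $t$-th token $W_t$ using a next-token prediction (NTP) vector $\bP_t$ and a secret key $\zeta_t$. A detector that holds the keys tests whether the text depends on them \citep{aaronson,li}. When the text arrives as a stream, the test has to remain valid under continuous monitoring.

\citet{su} address this problem by reducing each token to a pivot $Y_t$ and multiplying the e-values $f_t(1-Y_t)$, where $f_t$ is a calibrator chosen from the past. Their Theorem 2 states that, in the filtration of the pivots, there are no other admissible and unbiased e-processes. They conclude that their algorithm is essentially the only sequential test available, and they leave open how closely the information bounds on the e-power can be approached. The online detectors of \citet{huang}, \citet{luo} and \citet{ma} also accumulate products of one-step e-values.

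A product settles the score of each token when that token arrives. Yet the right score depends on the unknown $\bP_t$, and the rest of the text is informative about $\bP_t$. If the writer has no access to the keys, the whole text is independent of them. A fixed-sample test may therefore read the whole text before choosing its scores. We ask how much of this hindsight survives optional stopping.

Our results concern this independence null, iid keys, and unbiased token-by-token watermarks.
\begin{enumerate}
\item Hindsight can decide whether detection is possible at all. On an explicit source with hidden states, every test supermartingale is almost powerless, whatever the watermark, while an e-process has power one. On a version with iid hidden states, the e-process attains the entropy bound, of order $\epsilon$ per token, and supermartingales grow at rate at most $\epsilon^2/2$ (Theorem \ref{th:example}).
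\item For an unknown Markov model with $d$ parameters and positive transition probabilities, we determine the log-evidence lost after $t$ tokens relative to a detector that knows the model (Theorems \ref{th:pivot} and \ref{th:key}). The leading terms are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Data & Test supermartingales & E-processes\\
\midrule
Tokens and Gumbel-max pivots & $\frac d4\log t$ & $\frac12\log\log t$\\[2pt]
Tokens and keys, best watermark & $d\log t$ & $\frac d2\log t$\\
\bottomrule
\end{tabular}
\end{center}
Each entry is attained at every model by one explicit process. Each is a lower bound, in the sense of a limit superior, at almost every model. In the first row, hindsight removes the dimension of the model from the leading term.
\end{enumerate}
These results do not contradict Theorem 2 of \citet{su}, which concerns the pivots alone. They show that the reduction to products fails once the tokens are visible, and they measure the loss.

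E-processes are known to outperform supermartingales for some composite nulls, notably exchangeability \citep{exch}; see also \citet{henzi} and \citet{choe} on independence testing. For exchangeability, all test supermartingales in the data filtration are nonincreasing. Here the law of the keys is known, as in model-X testing \citep{modelx}, and a martingale is exactly optimal for each known language model. The gap comes entirely from not knowing the model.

The closest work on the iterated logarithm is \citet{corenflos}, who found a sharp $\log\log t$ regret for a Gaussian location null. Our lower bound shares with that paper the device of stopping at the first atypical deviation on a geometric grid. The logarithmic bounds draw on universal coding \citep{kt,rissanen}. For watermarks, \citet{lattimore} gives fixed-sample lower bounds for model-agnostic detection, and \citet{chai} compare pivots with complete observations for estimating the watermarked proportion. We are not aware of an earlier separation between e-processes and supermartingales in watermark detection.

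Section \ref{sec:pre} fixes the setting, and Section \ref{sec:example} gives information bounds and the separating example. Section \ref{sec:construct} constructs the e-processes for Markov models, and Section \ref{sec:regret} states their optimality. Section \ref{sec:conclude} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem setting and notations}

The vocabulary is $[K]=\{1,\dots,K\}$ with $K\ge2$. We write $\Delta_K$ for the probability simplex, $\ent$ for the Shannon entropy, and $W^t=(W_1,\dots,W_t)$. The keys $\zeta_t=(U_{t,w})_{w\in[K]}$ are iid uniform on $[0,1]^K$. As in \citet{su}, a \emph{watermarking scheme} is a Borel map $S:\Delta_K\times[0,1]^K\to[K]$ such that $S(\bP,\zeta_1)$ has law $\bP$ for every $\bP$. Under the alternative, $W_t=S(\bP_t,\zeta_t)$, where $\zeta_t$ is independent of $\bP_t$ and the past.

The Gumbel-max scheme \citep{aaronson} selects the token minimizing $-\log U_{t,w}/P_{t,w}$, and its pivot is $Y_t=U_{t,W_t}$. Given $\bP_t$ and the past, $(W_t,Y_t)$ has density $y^{1/P_{t,w}-1}$ at $(w,y)$. Given also $W_t=w$, the pivot has density $f_{P_{t,w}}$, where
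\[
f_p(y)=p^{-1}y^{1/p-1},\qquad y\in(0,1).
\]
Equivalently, $X_t=-\log Y_t$ is then exponential with mean $P_{t,w}$.

The detector observes pairs $(W_t,Z_t)$, and $\F_t=\sigma(W^t,Z^t)$. We speak of \emph{key data} if $Z_t=\zeta_t$, and of \emph{pivot data} if the scheme is Gumbel-max and $Z_t=Y_t$. Densities are taken with respect to counting measure for tokens and Lebesgue measure for $Z_t$.

\begin{assumption}\label{as:null}
The null hypothesis is that the text $(W_t)_{t\in\N}$ has an arbitrary law and is independent of $(\zeta_t)_{t\in\N}$.
\end{assumption}

This assumption is in force throughout. For $\mathbf w\in[K]^\N$, let $\p^{\mathbf w}$ be the law under which the text equals $\mathbf w$ and the $Z_t$ are iid uniform. For both kinds of data, the null consists of all mixtures of these laws.

\begin{remark}\label{rem:null}
Assumption \ref{as:null} describes a writer without access to the keys, as in \citet{lattimore}. It implies the null condition on the pivots in Assumption 1 of \citet{su}. Some papers allow a larger null, in which $W_t$ may depend on past keys; see condition (A1) of \citet{ma}. Our hindsight processes are not designed for that null, and the proof of Theorem \ref{th:example}(ii) bounds the power of every test that is valid for it.
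\end{remark}

\subsection{E-processes and test supermartingales}

An \emph{e-process} is a nonnegative adapted process $M$ with $\E^\p[M_\tau]\le1$ for every null law $\p$ and every bounded stopping time $\tau$. Rejecting when $M$ first reaches $1/\alpha$ has level $\alpha$ over the infinite horizon.

A \emph{test supermartingale} is a nonnegative process with $M_0=1$ that is a supermartingale under every null law. Applying this condition to each $\p^{\mathbf w}$ and taking successive ratios shows that, up to Lebesgue null sets, these are exactly the processes
\begin{equation}\label{eq:product}
M_t=\prod_{s=1}^t e_s(W_s,Z_s),\qquad \int e_s(w,z)\d z\le1\quad\text{for all }w\in[K],
\end{equation}
where the function $e_s\ge0$ is determined by $\F_{s-1}$. This class contains every product of predictable calibrators. It also allows the calibrator to depend on the current token and all earlier ones.

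Our constructions rest on the following case of the domination principle of \citet{admissible}.

\begin{lemma}\label{lem:valid}
Let $M$ be nonnegative and adapted. Suppose that for every text $\mathbf w$ and every $T\in\N$ there is a $\p^{\mathbf w}$-martingale $\overline M$ with $\overline M_0\le1$ and $M_t\le\overline M_t$ for all $t\le T$, $\p^{\mathbf w}$-almost surely. Then $M$ is an e-process.
\end{lemma}

The martingale $\overline M$ may use tokens that have not yet arrived. Only $M$ has to be computable online.

\section{The value of hindsight}\label{sec:example}

\subsection{Information bounds}

At a fixed horizon, the two classes are governed by different information measures. Below, $I$ denotes mutual information under the alternative $\q$.

\begin{proposition}\label{prop:info}
For key data and $T\in\N$, the maximum of $\E^\q[\log M_T]$ is
\[
\sum_{t=1}^T I(W^t;\zeta_t\mid\zeta^{t-1})
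\]
over test supermartingales, and $I(W^T;\zeta^T)$ over e-processes.
\end{proposition}

The first quantity is the directed information of \citet{massey}, whose betting interpretation is due to \citet{permuter}. It omits what a token reveals about \emph{earlier} keys. The next example shows that this omitted part can be nearly everything.

\subsection{A separating example}

Let $K=2$, let $S$ be any scheme, and fix numbers $\epsilon_j\in(0,1)$. The hidden states $H_1,H_2,\dots$ are independent of each other and of the keys. The state $H_j$ equals $*$ with probability $\epsilon_j$, and otherwise it is uniform on $\{1,2\}$. With $\mathbf u=(1/2,1/2)$, and $\delta_w$ the point mass at $w$, set
\begin{equation}\label{eq:source}
(\bP_{2j-1},\bP_{2j})=
\begin{cases}(\mathbf u,\delta_2),&H_j=*,\\ (\delta_{H_j},\delta_1),&H_j\in\{1,2\}.\end{cases}
\end{equation}
The model copies a hidden template, fills its rare blanks at random, and says one token later whether it has just filled a blank. The odd positions alone form the rare-entropy example of \citet{lattimore}. The delayed announcement is what separates the two classes.

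Let $\sigma_j=1$ if $W_{2j-1}=S(\mathbf u,\zeta_{2j-1})$, and $\sigma_j=-1$ otherwise. Put $E_j=1+\{1-2(j+1)^{-2}\}\sigma_j$ and
\begin{equation}\label{eq:Mstar}
M^*_{2j}=\prod_{k\le j:\,W_{2k}=2}E_k,\qquad M^*_{2j-1}=M^*_{2j-2}\min(1,E_j).
\end{equation}

\begin{theorem}\label{th:example}
For key data and any scheme $S$, the process $M^*$ is an e-process. Let $\q$ be the alternative given by \eqref{eq:source}.
\begin{enumerate}[(i)]
\item If $\epsilon_j=\epsilon$ for all $j$, then for every test supermartingale $M$, $\q$-almost surely,
\[
\lim_{t\to\infty}\frac{\log M^*_t}{t}=\lim_{t\to\infty}\frac1t\sum_{s=1}^t\ent(\bP_s)=\frac{\epsilon\log2}{2},
\qquad
\limsup_{t\to\infty}\frac{\log M_t}{t}\le\frac{\epsilon^2}{2}.
\]
\item For every $\gamma>0$ there is a sequence $(\epsilon_j)$, not depending on $S$, such that $M^*_t\to\infty$ $\q$-almost surely, while every test supermartingale $M$ satisfies
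\[
\q(M_t\ge1/\alpha\text{ for some }t)\le\alpha+\gamma\qquad\text{for all }\alpha\in(0,1).
\]
\end{enumerate}
\end{theorem}

The supermartingale may be tailored to $S$ and $(\epsilon_j)$. No change of watermark, pivot or calibrator closes the gap.

\section{Hindsight e-processes for watermarks}\label{sec:construct}

We now turn to a standard family of sources, in which later tokens help only by improving an estimate of the model.

\begin{assumption}\label{as:markov}
For a known order $m\ge0$, we have $\bP_t=(\theta_{c_tw})_{w\in[K]}$, where $c_t=(W_{t-m},\dots,W_{t-1})$ and the initial context $c_1$ is fixed and known. The unknown $\theta$ lies in the set $\Theta$ of $K^m\times K$ arrays with positive entries and unit row sums.
\end{assumption}

The dimension of $\Theta$ is $d=K^m(K-1)$, and volumes on $\Theta$ are $d$-dimensional. The case $m=0$ is the constant NTP model in Assumption 3 of \citet{su}, with full support.

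Write $\q^\theta$ and $\E^\theta$ for the alternative and its expectation. Let $i_t=(c_t,W_t)$, and let $p^\eta_t=\prod_{s\le t}\eta_{i_s}$ be the probability of the text under $\eta\in\Theta$. Define
\[
L^\eta_t=\prod_{s=1}^t f_{\eta_{i_s}}(Y_s)\quad\text{for pivot data},\qquad
L^\eta_t=\frac{\chi_t(\eta)}{p^\eta_t}\quad\text{for key data},
\]
where $\chi_t(\eta)$ is the indicator that $S(\eta_{c_s},\zeta_s)=W_s$ for all $s\le t$. In both cases, $L^\eta$ is a mean-one martingale under every $\p^{\mathbf w}$, and $p^\eta_tL^\eta_t$ is the density of $\q^\eta$ on $\F_t$.

Let $N_t(i)$ count the times $s\le t$ with $i_s=i$, and let $N_t(c)=\sum_wN_t(c,w)$. The estimate $\hat\theta_t\in\Theta$ has entries $N_t(c,w)/N_t(c)$ if all counts are positive, and entries $1/K$ otherwise. It uses the text only.

\subsection{Martingale baselines}

For pivot data, let $V_t(i)=\sum_{s\le t}X_s\id_{\{i_s=i\}}$ and
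\begin{equation}\label{eq:plug}
\tilde\theta_t(c,w)=\frac{\sqrt{1+V_t(c,w)}}{\sum_{v}\sqrt{1+V_t(c,v)}},\qquad
M^{\rm plug}_t=\prod_{s=1}^t f_{\tilde\theta_{s-1}(i_s)}(Y_s).
\end{equation}
For key data, let $\bar\nu$ be the uniform law on $\Theta$ and $M^{\rm mix}_t=\int L^\eta_t\,\bar\nu(\mathrm d\eta)$. Both processes are test martingales.

\subsection{Rescoring at dyadic times}

The simplest use of hindsight is to rescore the entire past whenever the text doubles in length. For $n\ge0$, let $\nu_n$ be the average of $\bar\nu$ and the uniform law on $\{\eta\in\Theta:|\eta-\hat\theta_{2^n}|\le(n+1)2^{-n/2}\}$. Set $M^{\rm dy}_0=1$ and
\begin{equation}\label{eq:dy}
M^{\rm dy}_t=\frac{1}{(n+1)(n+2)}\int L^\eta_t\,\nu_n(\mathrm d\eta),\qquad 2^n\le t<2^{n+1}.
\end{equation}

\subsection{Paying only for incompatible estimates}

The weights in \eqref{eq:dy} pay for every rescoring. This is too costly for pivot data, where the entire optimal regret is $\frac12\log\log t$. Most successive estimates are compatible with one common parameter, so we pay only for the exceptions.

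Let $t_1=1$ and $t_{n+1}=\lceil t_n(1+1/\log(n+2))\rceil$. For $n\ge1$, define
\begin{align*}
B_n&=\Big\{\eta\in\Theta:\ p^\eta_{t_n}\ge n^{-1/2}\,p^{\hat\theta_{t_n}}_{t_n}\Big\},\\
a_n&=n^{-1/2}\{\log(n+2)\}^{-d-2},\\
D_n&=\min_{\eta\in\Theta}\sum_{k=1}^n a_k\id_{\{\eta\notin B_k\}}.
\end{align*}
Thus $B_n$ is a confidence set computed from the text, and $D_n$ is the least total price of the sets missed by a single parameter. The minimum exists because the sum takes finitely many values. Set $M^{\rm H}_0=1/2$ and, for $t_n\le t<t_{n+1}$,
\begin{equation}\label{eq:H}
\widehat L_t=\min\Big\{\inf_{\eta\in B_n}L^\eta_t,\ a_nL^{\hat\theta_{t_n}}_t\Big\},\qquad
M^{\rm H}_t=\frac12+\frac{\widehat L_t}{4(1+D_n)^2}.
\end{equation}
Taking the worst case over a confidence set is in the spirit of \citet{berger}. Here the set concerns the alternative, and validity does not require it to cover anything.

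\begin{proposition}\label{prop:valid}
The processes $M^{\rm dy}$ and $M^{\rm H}$ are e-processes. The null text need not be Markov.
\end{proposition}

\section{Sharp regret guarantees}\label{sec:regret}

The \emph{regret} of an e-process $M$ is its loss of e-power relative to a detector that knows $\theta$:
\[
R_t(M,\theta)=\E^\theta\big[\log(L^\theta_t/M_t)\big].
\]
Let $\uu^\theta$ be the null law whose text follows the model $\theta$. Since $\E^\theta[M_t/L^\theta_t]\le\E^{\uu^\theta}[M_t]\le1$, the regret is well defined in $[0,\infty]$.

\begin{theorem}\label{th:pivot}
Suppose that Assumptions \ref{as:null} and \ref{as:markov} hold, and consider pivot data.
\begin{enumerate}[(i)]
\item For every $\theta\in\Theta$, $R_t(M^{\rm plug},\theta)\le(d/4+o(1))\log t$. Every test supermartingale $M$ satisfies
\[
\limsup_{t\to\infty}\frac{R_t(M,\theta)}{\log t}\ge\frac d4\qquad\text{for almost every }\theta.
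\]
\item For every $\theta\in\Theta$, $R_t(M^{\rm H},\theta)\le(1/2+o(1))\log\log t$. Every e-process $M$ satisfies
\[
\limsup_{t\to\infty}\frac{R_t(M,\theta)}{\log\log t}\ge\frac12\qquad\text{for almost every }\theta.
\]
\end{enumerate}
\end{theorem}

The constants are free of $\theta$ because of a property of the Gumbel-max scheme. In a direction $u$, the score of a token is $u_{i_t}/\theta_{i_t}$, and the conditional score of its pivot is $(X_t/\theta_{i_t}-1)u_{i_t}/\theta_{i_t}$. Since $X_t/\theta_{i_t}$ is standard exponential, tokens and pivots carry the same Fisher information. A supermartingale therefore bears half of the usual learning cost $(d/2)\log t$.

For key data, $\E^\theta[\log L^\theta_t]=\sum_{s\le t}\E^\theta[\ent(\bP_s)]$. The regret is then the shortfall from the entropy bound in Proposition 1 of \citet{su}. The next result determines how closely that bound can be approached.

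\begin{theorem}\label{th:key}
Suppose that Assumptions \ref{as:null} and \ref{as:markov} hold, and consider key data.
\begin{enumerate}[(i)]
\item For every watermarking scheme and every e-process $M$,
\[
\limsup_{t\to\infty}\frac{R_t(M,\theta)}{\log t}\ge\frac d2\qquad\text{for almost every }\theta.
\]
If $M$ is a test supermartingale, this holds with $d$ in place of $d/2$.
\item For the Gumbel-max scheme and every $\theta\in\Theta$,
\[
R_t(M^{\rm mix},\theta)\le d\log t+O(1),\qquad R_t(M^{\rm dy},\theta)\le\frac d2\log t+O(\log\log t).
\]
\end{enumerate}
\end{theorem}

Two lemmas support the logarithmic bounds. The pivot case of the first is a form of the bound of \citet{rissanen}.

\begin{lemma}\label{lem:code}
Under Assumption \ref{as:markov}, let $A\subset\Theta$ be compact with positive volume. There is a constant $C$ such that, for every $t\ge1$ and every subprobability density $q_t$ for $(W^t,Z^t)$,
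\[
\frac1{\vol(A)}\int_A\E^\theta\Big[\log\frac{p^\theta_tL^\theta_t}{q_t}\Big]\d\theta\ge
\begin{cases}\frac d2\log t-C&\text{for pivot data},\\ d\log t-C&\text{for key data and any scheme}.\end{cases}
\]
\end{lemma}

\begin{lemma}\label{lem:plug}
Under Assumption \ref{as:markov} with pivot data, let $\tilde p_t=\prod_{s\le t}\tilde\theta_{s-1}(i_s)$. Both $R_t(M^{\rm plug},\theta)$ and $\E^\theta[\log(p^\theta_t/\tilde p_t)]$ are at most $(d/4+o(1))\log t$, uniformly on compact subsets of $\Theta$.
\end{lemma}

The two classes enter Lemma \ref{lem:code} differently. An e-process becomes a subprobability density when multiplied by a law of the text. A test supermartingale does so even when multiplied by a token predictor that reads past pivots or keys. Such a predictor learns faster, and the lower bound is correspondingly larger.

\section{Conclusion}\label{sec:conclude}

When human text is independent of the keys, anytime validity does not require a detector to fix its scores as the tokens arrive. Fixing them can cost nearly all the power on sources with hidden states. On Markov sources it raises the optimal regret from $\frac12\log\log t$ to $\frac d4\log t$ for pivot data, and doubles it for key data.

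The regret bounds are asymptotic for a fixed model, with remainders that depend on $\theta$ and $d$. They do not quantify the gain on short texts from a deployed LLM, and they use the customary idealization of iid keys. We also do not claim that our processes are admissible, or unbiased in the sense of \citet{su}. Describing the admissible e-processes in the filtration of tokens and pivots remains open, as does the case where $d$ grows with $t$.

\bigskip
\begin{center}{\bf\large Appendix: Proofs}\end{center}

\begin{proof}[Proof of Lemma \ref{lem:valid}]
For a stopping time $\tau\le T$, optional stopping gives $\E^{\p^{\mathbf w}}[M_\tau]\le\overline M_0\le1$. Integrate over the law of the text.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:info}]
By Gibbs' inequality, $\E^\q[\log e_t(W_t,\zeta_t)]$ in \eqref{eq:product} is maximized by the conditional density of $\zeta_t$ given $(W^t,\zeta^{t-1})$. As the keys are iid uniform, the maximum is $I(W^t;\zeta_t\mid\zeta^{t-1})$.

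For an e-process, $M_T$ is a subprobability density in $\zeta^T$ for each fixed text, so $\E^\q[\log M_T]\le I(W^T;\zeta^T)$. Equality holds when $M_T$ is the conditional density of $\zeta^T$ given $W^T$ and $M_t=0$ for $t\ne T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:example}]
Under $\p^{\mathbf w}$ the signs $\sigma_j$ are independent and fair. Hence the product of the $E_k$ over those $k$ with $2k-1\le t$ and $w_{2k}=2$ is a mean-one martingale. It dominates $M^*$, and Lemma \ref{lem:valid} applies.

Under $\q$, the event $W_{2k}=2$ coincides almost surely with $H_k=*$, and on it $E_k=2\{1-(k+1)^{-2}\}$. Let $J_t=\#\{k\le t/2:H_k=*\}$. Since $\prod_{k\ge1}\{1-(k+1)^{-2}\}=1/2$ and $E_j\ge2(j+1)^{-2}$,
\begin{equation}\label{eq:J}
\log M^*_t=J_t\log2+O(\log t).
\end{equation}

Define an auxiliary law $\widetilde\p$ as follows. Each $W_{2j-1}$ is a fair coin independent of the past. Each $W_{2j}$ is drawn from its $\q$-conditional law given $(W_{2j-1},\zeta_{2j-1})$. Each $\zeta_t$ is uniform and independent of $(\F_{t-1},W_t)$. By \eqref{eq:product}, every test supermartingale $M$ is a $\widetilde\p$-supermartingale. Under $\q$, the blocks of two positions are independent, and $(W_{2j-1},\zeta_{2j-1})$ has density $(1+\epsilon_j\sigma_j)/2$. The density of $\q$ with respect to $\widetilde\p$ on $\F_t$ is therefore
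\[
\Lambda_t=\prod_{j:\,2j-1\le t}(1+\epsilon_j\sigma_j).
\]

(i) We have $J_t/t\to\epsilon/2$, which gives the two limits by \eqref{eq:source} and \eqref{eq:J}. Next, $\E^\q[M_t/\Lambda_t]\le1$, so Markov's inequality and the Borel--Cantelli lemma give $M_t\le t^2\Lambda_t$ eventually. Finally,
\[
t^{-1}\log\Lambda_t\to\tfrac12\E^\q[\log(1+\epsilon\sigma_1)]\le\tfrac12\epsilon\,\E^\q[\sigma_1]=\epsilon^2/2.
\]

(ii) Take $\epsilon_j=aj^{-2/3}$ with $a\in(0,1)$. The strong law for independent indicators gives $J_t\sim3a(t/2)^{1/3}$, so $M^*_t\to\infty$ by \eqref{eq:J}. For $G=\{\max_{t\le T}M_t\ge1/\alpha\}$, Ville's inequality gives $\widetilde\p(G)\le\alpha$. By the Cauchy--Schwarz inequality,
\[
\q(G)\le\alpha+\big(\E^{\widetilde\p}[(\Lambda_T-1)^2]\big)^{1/2}\le\alpha+\Big(\exp\Big(a^2\sum_{j\ge1}j^{-4/3}\Big)-1\Big)^{1/2}.
\]
Choose $a$ so that the last term is at most $\gamma$, and let $T\to\infty$.
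\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:valid}]
Under $\p^{\mathbf w}$, all of $\hat\theta_t$, $\nu_n$, $B_n$ and $D_n$ are nonrandom. The sum over all $n\ge0$ of the right side of \eqref{eq:dy} is thus a mean-one martingale dominating $M^{\rm dy}$.

For $M^{\rm H}$, let $n(t)$ be the index with $t_{n(t)}\le t<t_{n(t)+1}$. For $b\ge0$, put $M^b_0=0$ and
\[
M^b_t=\frac{\widehat L_t}{1+b}\id_{\{D_{n(t)}\le b\}}.
\]
Fix $\mathbf w$ and $T\ge1$. The sequence $D_n$ is nondecreasing, and $D_1=0$ because $\hat\theta_{t_1}\in B_1$. Let $n^*$ be the largest $n\le n(T)$ with $D_n\le b$, and let $\eta^*$ attain $D_{n^*}$. Then
\[
\overline M_t=\frac1{1+b}\Big(L^{\eta^*}_t+\sum_{k\le n^*:\,\eta^*\notin B_k}a_kL^{\hat\theta_{t_k}}_t\Big)
\]
is a $\p^{\mathbf w}$-martingale with $\overline M_0=(1+D_{n^*})/(1+b)\le1$.

Let $1\le t\le T$ and $n=n(t)$. If $n>n^*$, then $M^b_t=0$. If $n\le n^*$ and $\eta^*\in B_n$, then $\widehat L_t\le L^{\eta^*}_t$. If $n\le n^*$ and $\eta^*\notin B_n$, then $\widehat L_t$ is at most the term $k=n$ of the sum. So $M^b_t\le\overline M_t$, and $M^b$ is an e-process by Lemma \ref{lem:valid}.

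By Tonelli's theorem, the mixture
\[
\int_0^\infty M^b_t\,\frac{\mathrm db}{(1+b)^2}=\frac{\widehat L_t}{2(1+D_{n(t)})^2}
\]
is an e-process. Its average with the constant $1$ is $M^{\rm H}$.
\end{proof}

\paragraph{Estimates for Markov sources.}
In the remaining proofs, $C$ is a constant that may change from line to line. It depends only on $K$, $m$, and the parameter or compact set under consideration. Let $\mu_i(\theta)>0$ be the stationary probability of $i=(c,w)$, which is continuous in $\theta$, and put
\[
|u|_\theta^2=\sum_i\mu_i(\theta)\,u_i^2/\theta_i^2.
\]
For every $r\ge2$, uniformly for $\theta$ in a compact set,
\begin{equation}\label{eq:mom}
\|N_t(i)-t\mu_i(\theta)\|_{L^r}=O(\sqrt t),\qquad \|V_t(i)-\theta_iN_t(i)\|_{L^r}=O(\sqrt t),
\end{equation}
where the second bound concerns pivot data. Indeed, the second variable is a martingale with increments bounded in $L^r$. The $(m+1)$-step transition probabilities of the chain $(i_t)$ are uniformly bounded below, so its Poisson equation has uniformly bounded solutions. The first variable is therefore a martingale with bounded increments plus a bounded term. Burkholder's inequality gives \eqref{eq:mom}.

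Let $\Gamma_t=\{|N_t(i)/t-\mu_i(\theta)|\le t^{-1/3}\text{ for all }i\}$. It follows from \eqref{eq:mom}, with the same uniformity, that
\begin{equation}\label{eq:good}
\q^\theta(\Gamma_t^c)=O(t^{-r}),\qquad\|\hat\theta_t-\theta\|_{L^r}=O(t^{-1/2})\qquad\text{for every }r\ge2.
\end{equation}
For pivot data, with $\kappa(x)=x-1-\log x$, direct calculation gives
\begin{equation}\label{eq:LR}
\log\frac{L^\theta_t}{L^\eta_t}=\sum_iN_t(i)\,\kappa\Big(\frac{\theta_i}{\eta_i}\Big)+\sum_i\big(V_t(i)-\theta_iN_t(i)\big)\Big(\frac1{\eta_i}-\frac1{\theta_i}\Big).
\end{equation}

All four lower bounds use the following reduction. Let $\psi(t)$ be $\log t$ or $\log\log t$. Suppose that $\limsup_tR_t(M,\theta)/\psi(t)<\beta_0$ on a set of positive volume. By countable additivity and inner regularity, there are $\beta\in(0,\beta_0)$, a time $t_0$, and a compact $A\subset\Theta$ of positive volume such that
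\begin{equation}\label{eq:reduce}
R_t(M,\theta)\le\beta\psi(t)\qquad\text{for all }\theta\in A,\ t\ge t_0.
\end{equation}
It suffices to contradict \eqref{eq:reduce}.

\begin{proof}[Proof of Lemma \ref{lem:code}]
The left side is nonnegative, so we may assume that $t$ is large. Let $\theta$ be uniform on $A$.

For pivot data, the left side is at least the mutual information between $\theta$ and the data. This is at least $\log\vol(A)-h(\theta-\hat\theta_t)$, where $h$ is differential entropy. The Gaussian maximum entropy bound and \eqref{eq:good} give $h(\theta-\hat\theta_t)\le-\frac d2\log t+C$.

For key data, fix $\theta,\eta\in A$. Let $\rho_c<1$ be the total variation distance between the rows $\theta_c$ and $\eta_c$. For any scheme, $S(\theta_c,\zeta_1)=S(\eta_c,\zeta_1)$ has probability at most $1-\rho_c$. Hence $\chi_t(\eta)\prod_c(1-\rho_c)^{-N_t(c)}$ is a $\q^\theta$-supermartingale starting at one. On $\Gamma_t$ every $N_t(c)$ is at least $t/C$, so
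\[
\E^\theta[\chi_t(\eta)]\le e^{-t|\theta-\eta|/C}+\q^\theta(\Gamma_t^c).
\]
Let $v=\int_A\chi_t(\theta)\d\theta$, a function of the data. Since $\chi_t(\theta)$ is the density of $\q^\theta$, integration over the data and \eqref{eq:good} give
\[
\int v^2=\int_A\int_A\E^\theta[\chi_t(\eta)]\d\eta\d\theta\le Ct^{-d}.
\]
By the Cauchy--Schwarz inequality,
\[
\int_A\E^\theta[\sqrt{q_t}]\d\theta=\int v\sqrt{q_t}\le Ct^{-d/2}.
\]
As $p^\theta_tL^\theta_t=1$ almost surely under $\q^\theta$, Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:plug}]
At a step with true row $P$ and estimated row $\widetilde P$, the conditional expected increments of the two losses are
\[
\sum_wP_w\,\kappa(P_w/\widetilde P_w)\qquad\text{and}\qquad\KL(P\Vert\widetilde P).
\]
Let $\ell(P,\widetilde P)$ denote either one. Then $0\le\ell\le C\sum_w1/\widetilde P_w$, and as $\widetilde P\to P$,
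\[
\ell(P,\widetilde P)=(1+o(1))\sum_w\frac{(\widetilde P_w-P_w)^2}{2P_w}.
\]

Fix a context $c$ and let $P=\theta_c$. The context is visited infinitely often, and by the strong Markov property the pairs $(W,X)$ at successive visits are iid. The vector $\xi=(X\id_{\{W=w\}})_w$ has mean $(P_w^2)_w$, covariances $2P_w^3\id_{\{v=w\}}-P_v^2P_w^2$, and moments of all orders. After $j$ visits, the estimate $\widetilde P_j$ is the image of the sample mean $\bar\xi_j$, shifted by $1/j$ in each coordinate, under the map $x\mapsto(\sqrt{x_w}/\sum_v\sqrt{x_v})_w$. This map sends $\E[\xi]$ to $P$, and its derivative there is
\[
(\mathrm{Id}-P\id^\top)\,\mathrm{diag}\big(1/(2P_w)\big).
\]
The linear term of $\widetilde P_j-P$ therefore has covariance $(\mathrm{diag}(P)-PP^\top)/(2j)$.

On the event $|\bar\xi_j-\E[\xi]|\le j^{-1/3}$, the remainder is $O(j^{-2/3})$. The complementary event has probability $O(j^{-r})$ for every $r$, and $\|1/\widetilde P_{j,w}\|_{L^2}=O(\sqrt j)$. So its contribution to the expected loss is $o(1/j)$. Uniformly on compact sets,
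\[
\E[\ell(P,\widetilde P_j)]=\frac{1+o(1)}{4j}\sum_w(1-P_w)=\frac{K-1+o(1)}{4j}.
\]
The losses are nonnegative, and each context is visited at most $t$ times by time $t$. Summing over $0\le j<t$ and over the $K^m$ contexts proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pivot}(i)]
The upper bound is in Lemma \ref{lem:plug}. Let $M$ be a test supermartingale. Integrating out $Y_t,W_t,Y_{t-1},\dots$ in this order and using \eqref{eq:product} shows that $q_t=\tilde p_tM_t$ is a subprobability density. Moreover,
\[
\E^\theta\Big[\log\frac{p^\theta_tL^\theta_t}{q_t}\Big]=R_t(M,\theta)+\E^\theta\Big[\log\frac{p^\theta_t}{\tilde p_t}\Big].
\]
By Lemmas \ref{lem:code} and \ref{lem:plug}, the average of $R_t(M,\theta)$ over any compact set of positive volume is at least $(d/4-o(1))\log t$. This contradicts \eqref{eq:reduce} with $\beta<d/4$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:pivot}(ii)]
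Fix $\theta$. The recursion for $t_n$ gives $t_n\ge n$, $t_{n+1}/t_n\to1$, and $n/(C\log n)\le\log t_n\le n$ for large $n$. Hence $\log n\sim\log\log t$ when $t_n\le t<t_{n+1}$. Write $s=t_n$ and $\hat\theta=\hat\theta_s$, and let $n$ be large.

\emph{Step 1: the total price is bounded in mean.} Put $\rho=\log(n+2)$ and
\[
G=\Gamma_s\cap\{|\hat\theta-\theta|\le\rho/\sqrt s\}.
\]
The martingales $N_s(c,w)-\theta_{cw}N_s(c)$ have increments bounded by one, and $N_s(c)\ge s/C$ on $\Gamma_s$. Azuma's inequality and \eqref{eq:good} give
\[
\q^\theta(G^c)\le Ce^{-\rho^2/C}+O(1/s)=O(1/n).
\]
On $G$, the point $\hat\theta$ is an interior maximizer of $\eta\mapsto\log p^\eta_s$, whose Hessian is $O(s)$ near $\theta$. So $p^\eta_s\ge p^{\hat\theta}_s/C$ whenever $|\eta-\hat\theta|\le1/\sqrt s$. On $G\cap\{\theta\notin B_n\}$ it follows that
\[
s^{d/2}\int_{|\eta-\theta|\le(\rho+1)/\sqrt s}\frac{p^\eta_s}{p^\theta_s}\d\eta\ge\frac{n^{1/2}}{C}.
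\]
The left side has mean at most $C\rho^d$, because each likelihood ratio has mean one. Markov's inequality gives $\q^\theta(\theta\notin B_n)\le Cn^{-1/2}\rho^d$. Taking $\eta=\theta$ in the definition of $D_n$ yields
\begin{equation}\label{eq:price}
\sup_n\E^\theta[D_n]\le\sum_{k\ge1}\frac{C}{k\log^2(k+2)}<\infty.
\end{equation}

\emph{Step 2: the loss over the confidence set.} Let $t_n\le t<t_{n+1}$ and work on $\Gamma_s\cap\Gamma_t$. The $o(1)$ terms below are nonrandom. Every $\eta\in B_n$ satisfies
\[
\sum_cN_s(c)\,\KL(\hat\theta_c\Vert\eta_c)\le\tfrac12\log n.
\]
Pinsker's inequality gives $\eta=\hat\theta+o(1)=\theta+o(1)$, uniformly on $B_n$. A second-order expansion then gives
\[
s|\eta-\hat\theta|_\theta^2\le(1+o(1))\log n.
\]
By \eqref{eq:mom} and \eqref{eq:good}, the variables
\[
\Xi_t=\sqrt s\,|\hat\theta-\theta|_\theta+t^{-1/2}\sum_i|V_t(i)-\theta_iN_t(i)|
\]
are bounded in $L^2$. For $\eta\in B_n$, identity \eqref{eq:LR} gives
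\[
\log\frac{L^\theta_t}{L^\eta_t}\le\frac{1+o(1)}2\,t|\eta-\theta|_\theta^2+C\,\Xi_t\sqrt t\,|\eta-\theta|_\theta.
\]
Since $t/s\to1$, we have $\sqrt t\,|\eta-\theta|_\theta\le(1+o(1))(\sqrt{\log n}+\Xi_t)$. At $\eta=\hat\theta$ the right side of the last display is at most $C\Xi_t^2$. Also $\log(1/a_n)=(1/2+o(1))\log n$. Bounding each of the two terms in the minimum \eqref{eq:H}, we obtain
\begin{equation}\label{eq:core}
\log\frac{L^\theta_t}{\widehat L_t}\le\Big(\frac12+o(1)\Big)\log n+C\,\Xi_t\sqrt{\log n}+C\,\Xi_t^2.
\end{equation}

\emph{Step 3: taking expectations.} On $\Gamma_s\cap\Gamma_t$, the variable $\log(L^\theta_t/M^{\rm H}_t)$ is at most the right side of \eqref{eq:core} plus $\log4+2D_n$. The complementary event has probability $O(t^{-2})$. On it, $M^{\rm H}_t\ge1/2$ and $f_p\le1/p$ give $\log(L^\theta_t/M^{\rm H}_t)\le Ct$. With \eqref{eq:price}, we conclude that $R_t(M^{\rm H},\theta)\le(1/2+o(1))\log n$.
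\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:pivot}(ii)]
Suppose that \eqref{eq:reduce} holds with $\psi(t)=\log\log t$ and $\beta<1/2$. Choose $\epsilon>0$ with $3\epsilon<1/2-\beta$. After intersecting $A$ with a suitable small closed ball, we can find an array $v$ with zero row sums such that
\[
1+\epsilon\le|v|_\eta^2\le1+2\epsilon\qquad\text{for all }\eta\in A.
\]
Let $A'\subset\Theta$ be a compact neighborhood of $A$. For large $n$ and $1\le k\le n$, put
\[
s_k=n^k,\qquad h_k=v\sqrt{(\log n)/s_k}.
\]
Then $A-h_k\subset A'$ for every $k$.

Fix $\theta\in A'$ and write $\theta^k=\theta+h_k$. If $\theta^k\notin A$, let $G_k=\varnothing$. Otherwise, let $G_k\in\F_{s_k}$ be the event that the following three inequalities hold at time $s=s_k$:
\begin{align}
M_s&\ge n^{-\beta-\epsilon}L^{\theta^k}_s,\label{eq:G1}\\
p^\theta_s&\ge n^{-1/2-2\epsilon}p^{\theta^k}_s,\label{eq:G2}\\
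p^{\theta^k}_sL^{\theta^k}_s&\ge n^{1+\epsilon/2}p^\theta_sL^\theta_s.\label{eq:G3}
\end{align}
The estimates below are uniform over $\theta\in A'$ and over $k$ with $\theta^k\in A$.

\emph{Step 1: $G_k$ has probability bounded below under $\q^{\theta^k}$.} We have
\[
\log\frac{p^{\theta^k}_s}{p^\theta_s}=\sum_iN_s(i)\log\frac{\theta^k_i}{\theta_i}.
\]
By \eqref{eq:mom}, replacing $N_s(i)$ with $s\mu_i(\theta^k)$ causes an error of $L^2$ norm $O(\sqrt s\,|h_k|)=O(\sqrt{\log n})$. The resulting sum is $s$ times a weighted average of divergences between rows, and it equals $(1/2+o(1))|v|^2_{\theta^k}\log n$. By \eqref{eq:LR} and \eqref{eq:mom}, $\log(L^{\theta^k}_s/L^\theta_s)$ has the same leading term and the same error bound. Chebyshev's inequality shows that \eqref{eq:G2} and \eqref{eq:G3} hold with probability $1-o(1)$.

Let $\Delta=\log(L^{\theta^k}_s/M_s)$. Its negative part has mean at most $\E^{\theta^k}[e^{-\Delta}]\le1$. By \eqref{eq:reduce},
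\[
\E^{\theta^k}[\Delta^+]\le\beta\log\log(n^n)+1=(\beta+o(1))\log n.
\]
So \eqref{eq:G1} fails with probability at most $\beta/(\beta+\epsilon)+o(1)$, and
\[
\q^{\theta^k}(G_k)\ge\frac{\epsilon}{\beta+\epsilon}-o(1).
\]

\emph{Step 2: the earlier events are unlikely.} Inequality \eqref{eq:G3} gives $\q^\theta(G_j)\le n^{-1-\epsilon/2}$ for each $j$. Thus $\bigcup_{j<k}G_j$ has $\q^\theta$-probability at most $n^{-\epsilon/2}$. For $k\ge2$ this union lies in $\F_{s_{k-1}}$. On that $\sigma$-field, the chain rule gives
\[
\KL(\q^{\theta^k}\Vert\q^\theta)\le Cs_{k-1}|h_k|^2=O\big((\log n)/n\big).
\]
By Pinsker's inequality, the union also has $\q^{\theta^k}$-probability $o(1)$. Since $\beta+\epsilon<1$, the disjoint events $G'_k=G_k\setminus\bigcup_{j<k}G_j$ satisfy $\q^{\theta^k}(G'_k)\ge\epsilon$ whenever $\theta^k\in A$ and $n$ is large.

\emph{Step 3: optional stopping.} Let $\tau$ be the first $s_k$ for which $G_k$ occurs, and let $\tau=s_n$ if there is none. The null law $\uu^\theta$ has density $p^\theta_s$ on $\F_s$. Multiplying \eqref{eq:G1} and \eqref{eq:G2} gives
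\[
1\ge\E^{\uu^\theta}[M_\tau]\ge n^{-1/2-\beta-3\epsilon}\sum_{k:\,\theta^k\in A}\q^{\theta^k}(G'_k)
\ge\epsilon\,n^{-1/2-\beta-3\epsilon}\sum_{k=1}^n\id_A(\theta+h_k).
\]
Integrate the outer inequality over $\theta\in A'$. By translation invariance,
\[
\vol(A')\ge\epsilon\,n^{1/2-\beta-3\epsilon}\,\vol(A).
\]
The exponent is positive, so this fails for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:key}(i)]
Let $A\subset\Theta$ be compact with positive volume.

\emph{E-processes.} Let $\bar p_t$ be the mixture of $p^\eta_t$ under independent Dirichlet$(1/2,\dots,1/2)$ rows. The bound of \citet{kt}, applied to each context, states that $\log(p^\theta_t/\bar p_t)\le\frac d2\log t+C$ for all texts and all $\theta$. Since $\bar p_t$ is the density of a null law, $q_t=\bar p_tM_t$ is a subprobability density. Lemma \ref{lem:code} shows that the average of $R_t(M,\theta)$ over $A$ is at least $\frac d2\log t-C$. This contradicts \eqref{eq:reduce} with $\beta<d/2$.

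\emph{Test supermartingales.} We show that an accurate factor $e_s$ in \eqref{eq:product} yields a much more accurate token predictor. Let $\theta\in A$, $P=\theta_{c_s}$ and $\Omega_w=\{z:S(P,z)=w\}$, a set of volume $P_w$. Then $R_t(M,\theta)=\sum_{s\le t}\E^\theta[\ell_s]$, where
\[
\ell_s=\sum_wP_w\,\KL\big(\id_{\Omega_w}/P_w\,\Vert\,e_s(w,\cdot)\big).
\]
For a density $g$ and a subprobability density $e$, we have $\KL(g\Vert e)\ge\int(\sqrt g-\sqrt e)^2$. For $g=\id_{\Omega_w}/P_w$, the integrand is at least $1/4$ on the symmetric difference of $\Omega_w$ and $\{e\ge1/4\}$. Hence the predictable vector
\[
x=\big(\vol\{z:e_s(w,z)\ge1/4\}\big)_{w\in[K]},
\]
which does not depend on $\theta$, satisfies $|x-P|\le C\ell_s$.

Let $\mathcal P$ be a compact convex set of positive probability vectors containing all rows of all arrays in $A$. Let $x'$ and $y'$ be the Euclidean projections onto $\mathcal P$ of $x$ and of row $c_s$ of $\hat\theta_{s-1}$. Projection does not increase the distance to $P$. Put $\pi_s=x'$ if $|x'-y'|\le2s^{-1/3}$, and $\pi_s=y'$ otherwise.

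On the event $|y'-P|\le s^{-1/3}$, both cases give
\[
|\pi_s-P|\le\min\{|x'-P|,\,3s^{-1/3}\},
\]
so $\KL(P\Vert\pi_s)\le C|\pi_s-P|^2\le Cs^{-1/3}\ell_s$. By \eqref{eq:good}, the complementary event has probability $O(s^{-2})$, and on it $\KL(P\Vert\pi_s)\le C$.

By \eqref{eq:product}, $q_t=M_t\prod_{s\le t}\pi_s(W_s)$ is a subprobability density. Let $\bar\ell_s$ be the average of $\E^\theta[\ell_s]$ over $A$. Lemma \ref{lem:code} gives
\[
\sum_{s\le t}(1+Cs^{-1/3})\,\bar\ell_s\ge d\log t-C.
\]
Under \eqref{eq:reduce}, every $\bar\ell_s$ is finite and nonnegative. As the factors tend to one, $\sum_{s\le t}\bar\ell_s\ge(d-o(1))\log t$. This contradicts \eqref{eq:reduce} with $\beta<d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:key}(ii)]
Fix $\theta$. At step $s$, with $P=\theta_{c_s}$, the variables $-\log U_{s,w}/P_w$ are conditionally independent exponentials with rates $P_w$. Let $g_s$ be the logarithm of the ratio of the second smallest to the smallest. For $x\ge0$,
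\[
\q^\theta(g_s>x\mid\F_{s-1})=\sum_w\frac{P_w}{P_w+e^x(1-P_w)}\ge e^{-x}.
\]
Put $r_t=\min(1/t,g_1,\dots,g_t)$. A union bound gives $\q^\theta(tr_t\le x)\le x$ for $0<x<1$. Hence $\E^\theta[\log(1/r_t)]\le\log t+1$.

There is $a=a(\theta)>0$ such that every array $\eta$ with unit row sums and $|\eta-\theta|\le ar_t$ lies in $\Theta$ and satisfies $\max_i|\log(\eta_i/\theta_i)|<r_t/2$. Such an $\eta$ changes none of the first $t$ winners. Thus $\chi_t(\eta)=1$ and $L^\eta_t\ge e^{-1/2}L^\theta_t$. If a law $\nu$ has density at least $\lambda$ on this ball, then
\begin{equation}\label{eq:ball}
\log\frac{L^\theta_t}{\int L^\eta_t\,\nu(\mathrm d\eta)}\le d\log\frac1{r_t}-\log\lambda+C.
\end{equation}
Taking $\nu=\bar\nu$ proves the bound for $M^{\rm mix}$.

Now let $2^n\le t<2^{n+1}$ and $\nu=\nu_n$. We can always take $\lambda\ge1/C$. By \eqref{eq:good} and Chebyshev's inequality, with probability $1-O(n^{-2})$ we have $|\hat\theta_{2^n}-\theta|\le\frac12(n+1)2^{-n/2}$. For large $n$, the ball of radius $ar_t\le a2^{-n}$ around $\theta$ then lies in the ball defining $\nu_n$, and we can take $\lambda\ge2^{nd/2}(n+1)^{-d}/C$. Therefore
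\[
\E^\theta[\log\lambda]\ge\frac d2\log t-O(\log\log t).
\]
The weight in \eqref{eq:dy} costs a further $O(\log\log t)$. Taking expectations in \eqref{eq:ball} proves the bound for $M^{\rm dy}$.
\end{proof}

\end{document}
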